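# General Empirical Bayes Estimation in High-Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-resolution group Lasso of Yao and Zhang adapts to sparsity and Sobolev smoothness in high-dimensional additive models, up to a factor depending on the design. We refine this estimator and prove oracle inequalities with leading constant $1+o(1)$ against a smaller benchmark. A component that can be detected contributes the risk of the best nonlinear coordinatewise rule at each resolution level. A component that cannot be detected contributes its energy. The two cases separate where a Kullback–Leibler divergence equals $\log p$. The covariates may be dependent, with an unknown joint law. We prove matching lower bounds around individual regression functions. As a consequence, one estimator is asymptotically minimax, including the constant, over sparse Besov classes and over the two-norm Sobolev classes of Yao and Zhang. It runs in polynomial time given a dependence graph, which is needed only when the cost of variable selection is not negligible.

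## 1 Introduction

The additive model (AM) avoids the curse of dimensionality by writing a regression function as a sum of univariate components (Stone, 1985). We consider

$$y_i=f^*(X_i)+\varepsilon_i,\qquad f^*(x)=\sum_{j=1}^pf_j^*(x_j),\qquad i=1,\dots,n,\tag{1}$$

with iid design points $X_i$ and independent $N(0,\sigma^2)$ errors of known variance.

For $s$ nonzero components of Sobolev smoothness $\alpha$, Koltchinskii and Yuan (2010) and Raskutti et al. (2012) obtained the squared error rate $s\{n^{-2\alpha/(2\alpha+1)}+(\log p)/n\}$. Suzuki and Sugiyama (2013), Yuan and Zhou (2016) and Tan and Zhang (2019) treated other forms of sparsity. Rate adaptation in white noise and on lattices is due to Dalalyan et al. (2014) and Abramovich and Lahav (2015). Recent rate results cover unknown dependent designs (Ferrere et al., 2026) and the choice among basis families (Zhang et al., 2026).

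Our starting point is the multi-resolution group Lasso (MR-GL) of Yao and Zhang (2020). Apart from a truncation error, their Theorems 2 and 4 bound its squared error by

$$C\sum_{j,k}\min\big(\eta_k^2,\ \eta_k\|f^*_{j,k}\|_{L_2}\big),\qquad \eta_k\asymp\sigma\{(2^k+\log p)/n\}^{1/2},\tag{2}$$

where $f^*_{j,k}$ is the part of $f_j^*$ at resolution level $k$. The factor $C$ depends on a compatibility coefficient. For random designs, the sum in (2) times $(\log n)^3\log(np)$ must tend to zero. This bound unifies the Sobolev rates above without knowledge of smoothness or sparsity. It does not identify the constant, and it sees only the Euclidean norm of each block. It is therefore too large by a power of $n$ for spatially inhomogeneous functions.

Both limitations have been removed for $p=1$. Efromovich and Pinsker (1984) adapted to the exact constant in Sobolev classes. Donoho and Johnstone (1998) found the exact minimax risk in Besov classes, and Zhang (2005) attained it adaptively by the general empirical Bayes approach of Robbins (1951).

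In the AM, exact Sobolev constants are known for fixed $p$ (Golubev, 1992; Horowitz et al., 2006) and for one prescribed component when $p$ is large (Gregory et al., 2021). Related sharp results concern detection and selection in white noise (Gayraud and Ingster, 2012; Butucea and Stepanova, 2017) and sparse linear regression (Su and Candès, 2016; Guo et al., 2024).

This paper develops the general empirical Bayes theory for the whole regression function in the high-dimensional AM. Theorem 1 replaces $C$ in (2) by $1+o(1)$ and the sum by an ideal risk. Theorem 2 gives matching lower bounds, and Theorem 3 gives exact adaptive minimaxity in sparse Besov classes.

Our design conditions are stronger than compatibility, and on Sobolev classes our sample size condition is stronger by a factor $n^{o(1)}$. A validation step preserves the out-of-sample guarantees of the MR-GL when these conditions fail (Proposition 1). The tuning sequences are chosen for asymptotic analysis, not for practice.

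The estimator combines the MR-GL with the sparse-group Lasso (Simon et al., 2013), a bias correction in the spirit of Zhang and Zhang (2014), maximum likelihood over priors (Jiang and Zhang, 2009), and screening of connected sets of covariates (Jin et al., 2014). Its last step is linear aggregation (Nemirovski, 2000). Learning a posterior mean from held-out data also appears in Ignatiadis et al. (2023).

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|b\|_\Sigma^2=b^\top\Sigma b$. Subscripts restrict a vector to a set of coordinates, blocks or components. The positive constants $c,C$ depend only on the fixed constants in the assumptions. All statements are for large $n$.

## 2 Multi-resolution empirical Bayes

### 2.1 Multi-resolution structure

Write $f_j^*=\sum_{k\ge0}\sum_{\ell=1}^{2^k}\beta_{jk\ell}u_{jk\ell}$. We call $(j,k)$ a block and $k$ its level. Let $u(x)$ collect all basis functions, let $\Sigma=\mathbb E\,u(X)u(X)^\top$, and let $\Pi_k$ be the coordinate projection onto the levels above $k$. We assume the following for fixed positive $L_0,\nu_\pm,C_0$ and $c_0\le1$.

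- **(A1)** $\Sigma_{jj}=I$ for all $j$. Each block has an orthogonal matrix $O_{jk}$ with $\sup_x\|O_{jk}u_{jk}(x)\|_\infty\le L_0$.
- **(A2)** $\nu_-I\le\Sigma\le\nu_+I$.
- **(A3)** $\|\Pi_k(\Sigma-I)\|\le C_02^{-c_0k}$ for all $k$.

Condition (A1) admits Fourier and wavelet bases. Condition (A3) says that dependence fades at fine scales, while strong correlation at coarse scales is allowed. Section 4 gives examples.

Define

$$\delta=\frac1{\log n},\quad \kappa=\big\lceil e^{(\log n)^{1/4}}\big\rceil,\quad B=e^{(\log n)^{1/3}},\quad M=e^{(\log n)^{1/2}},\quad L=\log p+M^2,\quad d=\frac n{LM^3}.$$

In the list $\log n,\kappa,B,M,n$, each term eventually exceeds every fixed power of the preceding one.

Let $k_1$ and $k^*$ be the largest integers with $2^{k_1+1}\le M$ and $2^{k^*}\le d$. Levels $k\le k_1$ are *low* and the others are *high*. We write $b=b^\circ+b^+$ for the corresponding decomposition, and put

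$$\|b\|_*=\sum_{j,k}2^{k/2}\|b_{jk}\|,\qquad \|b\|_d^2=\|b\|^2+\|b\|_*^2/d.$$

By (A1), $|\langle b,u(x)\rangle|\le L_0\|b\|_*$.

Split the sample into $I_1,I_2,I_3$ with $|I_1|=|I_3|=\lceil\delta n\rceil$. We measure coefficients in units of $\bar\sigma$, where $\bar\sigma^2=(1+1/B)\sigma^2/|I_2|\sim\sigma^2/n$. Thus $\theta=\beta/\bar\sigma$ and $f_b=\bar\sigma\langle b,u\rangle$, so that $\|f_b-f^*\|_{L_2}^2=\bar\sigma^2\|b-\theta\|_\Sigma^2$.

For $v\in\mathbb R^m$, let $G_v$ be the empirical distribution of its entries, and let $\zeta\sim N(0,I_m)$. Define

$$R(v)=\inf_{g:\mathbb R\to\mathbb R}\sum_{\ell=1}^m\mathbb E\{g(v_\ell+\zeta_\ell)-v_\ell\}^2,\qquad D(v)=m\,\mathrm{KL}\big(G_v*N(0,1)\,\big\|\,N(0,1)\big).$$

The infimum is attained by the posterior mean for the prior $G_v$. Put $R_j=\sum_{k>k_1}R(\theta_{jk})$ and $D_j=\sum_{k>k_1}D(\theta_{jk})$.

Component $j$ is *hidden* if $D_j\le(1+2\delta)L$. In that case let $\tau_j=[2\{(1+2\delta)L-D_j\}]^{1/2}$. Our benchmark is

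$$\rho_j=\begin{cases}\|\theta_j^+\|^2+\tau_j\min(\tau_j,\|\theta_j^\circ\|),&j\text{ hidden},\\ R_j,&\text{otherwise}.\end{cases}\tag{3}$$

Always $R_j\le\rho_j$.

### 2.2 Estimation through screening and binning

All fitted vectors are supported on the levels $k\le k^*$. For a subsample $I$, let $\hat\Sigma_I$ be the empirical Gram matrix, and put

$$\|b\|_I^2=b^\top\hat\Sigma_Ib,\qquad \mathcal L_I(b)=\frac1{\bar\sigma^2|I|}\sum_{i\in I}\{y_i-f_b(X_i)\}^2.$$

**Step 1 (MR-GL).** For each $j$, merge the levels with $2^k\le\log(n^{20}p)$ into one group, and let every other block be a group. With $I=I_1$, let $b^0$ minimize

$$\mathcal L_I(b)+4\sum_gt_g\|b_g\|_I,\qquad t_g=\frac{\sigma}{\bar\sigma|I|^{1/2}}\Big\{|g|^{1/2}+\sqrt{2\log(n^{20}p)}\Big\}.$$

The following convex program is used twice. Let $\mathcal P$ partition each block into cells, and let $\mathcal C\subset\{1,\dots,p\}$. Define $\mathrm{Fit}(I,\mathcal P,\mathcal C,\lambda)$ as a minimizer, over vectors constant on each cell, of

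$$\mathcal L_I(b)+2\,\mathrm{pen}(b)+\frac{\|b-b^0\|_*^2}d,\qquad \mathrm{pen}(b)=\lambda\sum_{A\in\mathcal P}\|b_A\|+\sqrt L\log n\sum_{j\notin\mathcal C}\|b_j\|.\tag{4}$$

**Step 2 (pilot).** Let $\tilde\theta=\mathrm{Fit}(I_1,\text{singletons},\emptyset,\log^2n)$.

**Step 3 (bias correction).** On the levels $k\le k^*$, compute

$$Z=\frac1{\bar\sigma|I_2|}\sum_{i\in I_2}u(X_i)\{y_i-f_{\tilde\theta}(X_i)\},\qquad Y=\tilde\theta+Z.$$

**Step 4 (screening).** If $\log p\le M^2$, put $\mathcal C=\emptyset$. Otherwise take a graph $\mathcal G$ on the covariates, of degree at most $n^3$, which may depend on the design.

Let $\mathcal X$ consist of $0$ and the points $\pm(1+1/B)^i/n$, $i=0,1,\dots$, that lie in $[-n^2,n^2]$. Then $|\mathcal X|\le B^2$. For a distribution $G$, put

$$F_G(z)=\sum_\ell\log\int e^{xz_\ell-x^2/2}\,dG(x),\qquad \psi(z)=\max_{G\text{ on }\mathcal X}F_G(z)\ge0.$$

For each connected set $T$ with $|T|\le\kappa$, and for $k_1\le k\le k^*$, compute

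$$W_k(T)=\tfrac12(Z_T^\circ)^\top(\hat\Sigma_T^\circ)^{-1}Z_T^\circ+\sum_{j\in T}\sum_{k_1<k'\le k}\psi(Z_{jk'}).\tag{5}$$

Here $\hat\Sigma_T^\circ$ is the restriction of $\hat\Sigma_{I_2}$ to the low levels of $T$, and a pseudo-inverse is used if necessary.

Let $\mathcal U_k$ be the union of these sets $T$ with $W_k(T)>(1+\delta)L$. Let $\mathcal C_0$ be the union of $\{j:\|\tilde\theta_j\|>n^{-3}\}$ and all $\mathcal U_k$ of size at most $e^{\kappa^2}$. Let $\mathcal C_i$ contain the vertices within distance $i$ of $\mathcal C_0$, and put $\mathcal C=\mathcal C_\kappa$.

**Step 5 (binning).** Make a singleton cell of every low coordinate and of every coordinate with $|Y_{jk\ell}|>B$. Within each block, group the other coordinates by the value of $\lfloor B^3Y_{jk\ell}\rfloor$. For this partition $\mathcal P$, let $\hat\theta=\mathrm{Fit}(I_3,\mathcal P,\mathcal C,\kappa^2)$. Replace $\hat\theta$ by zero if $\|\hat\theta\|>n^3$. The estimator is $\hat f=f_{\hat\theta}$.

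Step 5 assigns a common value to coefficients with nearly equal observations, and learns that value from new data. This recovers the posterior mean without estimating a prior.

A depth-first walk shows that each vertex lies in at most $n^{7\kappa}$ of the sets in (5). There are thus at most $p^2$ sets when Step 4 is used. Given $\mathcal G$, the estimator requires polynomially many convex programs of polynomial size.

## 3 Theoretical results

### 3.1 General error bounds

With $\lambda_k=(2^k+L)^{1/2}$, define

$$K(\theta)=\sum_{j,k}\lambda_k\min(\lambda_k,\|\theta_{jk}\|),\qquad H_0(\theta)=\sum_j\min(L,\sqrt L\|\theta_j\|),\qquad H_1(\theta)=\sum_{j,k,\ell}\min(\theta_{jk\ell}^2,1).$$

The first quantity is the complexity in (2), with $L$ in place of $\log p$. The other two measure sparsity between and within components. We assume:

**(C)** There are numbers $L\le H\le K$ such that $H_0(\theta)+H_1(\theta)\le H$, $K(\theta)\le K$, and

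$$K^2LM^4\le nH,\qquad \#\{|\theta_{jk\ell}|>B/2\}\le HB^{-c_0},\qquad \sum_{j,k}2^{k(1/2+c_0)}\|\theta_{jk}\|\le n^2.\tag{6}$$

The first inequality is the sample size condition. When $H\asymp K$, as on Sobolev classes, it is that of Yao and Zhang up to $n^{o(1)}$. It implies

$$K^2/d\le H/M,\qquad K\le d/M,\qquad L\le\sqrt n.\tag{7}$$

The dependence missed by a graph is measured by

$$\gamma(\mathcal G)=\sup\frac{|x^\top\Sigma x'|}{\|x\|_d\|x'\|_d}.\tag{8}$$

The supremum is over nonzero low-level vectors supported on two disjoint sets of covariates with no edge between them. Proposition 2 shows that a graph with small $\gamma$ can always be learned from the design. Throughout, "w.h.p." means with probability $1-O(n^{-10})$.

**Theorem 1.** *Assume (A1)–(A3) and (C).*

*(i) For any choice of graph in Step 4,*
$$\bar\sigma^{-2}\|\hat f-f^*\|_{L_2}^2\le(1+C\delta)\sum_jR_j+\kappa H_0(\theta)+CH\kappa^{-c}.\tag{9}$$

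*(ii) Suppose also that $\log p>M^2$, that $\gamma(\mathcal G)\le\kappa^{-c_0}$ w.h.p., and that some level $k_0$ satisfies $\|\Pi_{k_0}\theta\|^2\le H/B$ and $2^{k_0}HM\le n$. Then*
$$\bar\sigma^{-2}\|\hat f-f^*\|_{L_2}^2\le(1+C\delta)\sum_j\rho_j+CH\kappa^{-c}.\tag{10}$$

*Both bounds hold w.h.p. and in expectation.*

The benchmarks do not involve $\Sigma$, and the estimator does not use $H$, $K$ or $k_0$. Since $R(\theta_{jk})\le\min(2^k,\|\theta_{jk}\|^2)$, the sum in (9) is at most $K(\theta)$.

Let $\mathcal O(\theta)$ contain all vectors obtained from $\theta$ by permuting components, permuting entries within blocks, and multiplying entries by numbers in $[-1,1]$.

**Theorem 2.** *Assume (A1)–(A3) and (C).*

*(i) Even if the design distribution is known,*
$$\inf_{\check f}\sup_{b\in\mathcal O(\theta)}\bar\sigma^{-2}\,\mathbb E_b\|\check f-f_b\|_{L_2}^2\ge(1-o(1))\sum_jR_j-o(H).$$

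*(ii) If $\log p\ge M^3$, $\theta^\circ=0$, and every hidden component has $\|\theta_j\|^2\le\sqrt BL$, then the same bound holds with $\rho_j$ in place of $R_j$.*

*The remainders are uniform under the stated conditions.*

### 3.2 Adaptive optimality in nonparametric AM

Fix $1\le\pi,\varrho\le\infty$, $\alpha>\max(1/\pi,1/2)$ and $Q>0$. The Besov ball is

$$\mathbb B=\Big\{(\beta_k)_{k\ge0}:\ \big\|\big(2^{k(\alpha+1/2-1/\pi)}\|\beta_k\|_\pi\big)_{k\ge0}\big\|_\varrho\le Q\Big\}.$$

Let $\mathcal F$ contain the functions in (1) with at most $s$ nonzero components, each with coefficients in $\mathbb B$, where $1\le s\le p$. Put

$$\alpha'=\alpha-(1/\pi-1/2)_+,\qquad N=n^{1/(2\alpha+1)},\qquad N'=n^{1/(2\alpha'+1)}.$$

With suprema over $v$ satisfying $\bar\sigma v\in\mathbb B$ and $v^\circ=0$, define

$$R^*=\sup\sum_kR(v_k),\qquad E^*=\sup\Big\{\|v\|^2:\sum_kD(v_k)\le\log p\Big\}.$$

**Theorem 3.** *Assume (A1)–(A3) and $s(N'+L)^2LM^5\le n(N+L)$. Then*
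$$\inf_{\check f}\sup_{f^*\in\mathcal F}\mathbb E\|\check f-f^*\|_{L_2}^2=(1+o(1))\frac{s\sigma^2}n\times\begin{cases}R^*,&\log p\le N/\kappa^2,\\ \max(R^*,E^*),&\log p>N/\kappa^2.\end{cases}$$
*The estimator $\hat f$ attains this risk without knowing $(s,\alpha,\pi,\varrho,Q)$. It may use any graph in the first case, and a graph from Proposition 2 in the second.*

Taking $s=p=1$ identifies $\sigma^2R^*/n$ as the univariate minimax risk. Its order is $N/n$ (Donoho and Johnstone, 1998). In the first case, therefore, neither the unknown support nor the dependence costs anything to first order. The proof also gives $E^*\sim2\log p$ when $\log p\gg N\log n$.

By comparison, the worst case of (2) on $\mathcal F$ is at least of order $sN'/n$. For $\pi<2$, the ratio $N'/N$ is a positive power of $n$.

We next consider the two-norm classes in Theorem 2 of Yao and Zhang (2020). Let $|\beta_j|_\alpha^2=\sum_k4^{k\alpha}\|\beta_{jk}\|^2$, and use the convention $0^0=0$.

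**Corollary 1.** *Fix $\alpha>1/2$, $0\le\alpha_0\le\alpha$, $0\le q<1$ and $Q\ge1$, with $a=1-q/2-\alpha_0q>0$. Assume (A1)–(A3), $p\ge n$ and $\log p=n^{o(1)}$. Over the class*
$$\sum_j|\beta_j|_\alpha\le Q,\qquad\sum_j|\beta_j|_{\alpha_0}^q\le Q,$$
*the minimax risk and the maximum risk of $\hat f$ both equal $(1+o(1))(\sigma^2/n)\sup\sum_jR_j$.*

### 3.3 Connection to the group Lasso

Set aside $\lceil\delta n\rceil$ further observations for validation. This changes the sample size by a factor $1+o(1)$. Given another estimator $\check f$ and a training statistic $A\ge\|\hat f-\check f\|_\infty$, put $\Delta_n=(\sigma^2+A^2)(\log n)^3/n$. Choose $f^\dagger=\hat f$ if its mean squared validation error is smaller than that of $\check f$ by more than $\Delta_n$. Otherwise choose $f^\dagger=\check f$.

**Proposition 1.** *For any design distribution and any $f^*\in L_2$, with probability $1-O(\delta)$,*
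$$\|f^\dagger-f^*\|_{L_2}^2\le(1+O(\sqrt\delta))\min\big\{\|\check f-f^*\|_{L_2}^2,\ \|\hat f-f^*\|_{L_2}^2+\Delta_n\big\}.$$
*Let $\check f=f_{\check\theta}$ be the MR-GL of Step 1 computed from all $n$ training observations, and let $A=L_0\bar\sigma\|\hat\theta-\check\theta\|_*$. Under the conditions of either part of Theorem 1, $\Delta_n/\bar\sigma^2$ is w.h.p. of smaller order than the corresponding bound.*

Thus $f^\dagger$ inherits, in probability, both Theorem 1 and every $L_2$ error bound for this MR-GL.

## 4 Random designs

The empirical and population norms are compared in the following lemma. Let $k_2=\lceil12c_0^{-1}\log_2n\rceil$.

**Lemma 1.** *Assume (A1), (A2) and (C), and let $|I|\ge\delta n$. W.h.p., for all $x,x'$ supported on levels at most $k_2$ and all $b$ supported on levels at most $k^*$,*
$$|x^\top(\hat\Sigma_I-\Sigma)x'|\le\frac CM\|x\|_d\|x'\|_d,\qquad \big|\|b-\theta\|_I^2-\|b-\theta\|_\Sigma^2\big|\le\frac CM\big(\|b-\theta\|_d^2+1\big).$$

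Let $w_{jj'}$ and $\hat w_{jj'}$ be the operator norms of the low-level $(j,j')$ submatrices of $\Sigma$ and $\hat\Sigma_{I_1}$. A graph of degree above $n^3$ is replaced by the empty graph.

**Proposition 2.** *Under (A1), (A2) and (C), each of the following graphs has $\gamma(\mathcal G)\le C/M$ w.h.p.*

*(i) The graph joining $j\ne j'$ when $w_{jj'}>1/n$.*

*(ii) A graph of degree at most $n^3$ that minimizes (8) with $\hat\Sigma_{I_1}$ in place of $\Sigma$.*

*(iii) The graph joining $j\ne j'$ when $\hat w_{jj'}>2M^2\sqrt{L/n}$, provided that $\max_j\sum_{j'}w_{jj'}^q\le C_0$ for a fixed $q\in(0,1)$.*

Choice (ii) needs no further assumption but involves an exhaustive search. The whole procedure runs in polynomial time in Theorem 1(i), for known designs by (i), and for unknown designs satisfying (iii). We do not know whether (10) is attainable in polynomial time for all other designs.

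**Proposition 3.** *Let $X$ have uniform marginals and a Gaussian copula whose correlation matrix has eigenvalues in $[\nu_-,\nu_+]$. Use the cosine basis or periodized Daubechies wavelets, with the constant omitted. Then (A1)–(A3) hold with constants independent of $p$.*

## 5 Appendix

We write $a\preceq b$ for $a\le(\log n)^Cb$. A quantity is *negligible* if it is $O(H\kappa^{-c})$ for some $c>0$. Multiplication by a power of $\log n$ preserves negligibility. So does taking the geometric mean with a quantity $\preceq H$.

Put $\omega=C_02^{-c_0k_1}=O(M^{-c_0})$. By (A3),

$$\big|\|x\|_\Sigma^2-\|x^\circ\|_\Sigma^2-\|x^+\|^2\big|\le2\omega\|x\|^2.\tag{11}$$

For a vector $v$ with at most $n$ entries, all in $[-n^2,n^2]$, let $[v]$ be its rounding toward zero to $\mathcal X$. Then $\|v-[v]\|\le\|v\|/B+1$. We abbreviate $F_{G_v}$ as $F_v$.

**Lemma 2.** *Let $v,v'\in\mathbb R^m$.*

*(i) $D$ is convex, $0\le D(v)\le\|v\|^2/2$, and*
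$$D(v')\ge D(v)-\|v\|\|v-v'\|,\qquad\|v\|^2\le2D(v)+2\log(em)H_1(v).$$
*The variable $F_v(v+\zeta)$ has mean $D(v)$ and variance at most $\|v\|^2$.*

*(ii) $\mathbb Ee^{\psi(\zeta)}\le(m+1)^{|\mathcal X|}$.*

*(iii) Suppose $m\le n$, $\|v\|_\infty\le n^2$, and $\xi\sim N(0,\Gamma)$ with $(1-2/B)I\le\Gamma\le I$. For fixed $\mu$, with probability at least $1-e^{-(\log n)^2/2}$,*
$$\psi(\mu+\xi)\ge D(v)-C\|v\|\big(\|\mu-v\|+\|v\|/B+\log n\big).$$

**Proof of Lemma 2.** (i) Nonnegativity of KL divergence gives $D(v)=\max_G\mathbb EF_G(v+\zeta)$, with the maximum at $G_v$. Each $F_G$ is convex, so $D$ is convex. Convexity of KL gives $D(v)\le\|v\|^2/2$.

The first two derivatives of a summand of $F_v$ are the posterior mean and variance. Hence

$$\mathbb E\|\nabla F_v(v+\zeta)\|^2\le\|v\|^2,\qquad\mathbb E\,\mathrm{tr}\nabla^2F_v(v+\zeta)\le\|v\|^2.\tag{12}$$

The tangent inequality for $F_v$ now gives the bound on $D(v')$. The Gaussian Poincaré inequality gives the variance bound.

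For a set $A$ of coordinates, take $G=m^{-1}\sum_{\ell\in A}\delta_{v_\ell}+(1-|A|/m)\delta_0$, where $\delta_x$ is a point mass. Keep one atom in each integral and use $(m-|A|)\log(1-|A|/m)\ge-|A|$. This gives $D(v)\ge\sum_{\ell\in A}\{v_\ell^2/2-\log(em)\}$. Maximizing over $A$ proves the bound on $\|v\|^2$.

(ii) We have $e^{\psi(z)}\le\sum_{x\in\mathcal X^m}G_x^{\otimes m}(x)e^{\langle x,z\rangle-\|x\|^2/2}$. The weights sum to at most one over the vectors with a given empirical distribution. There are at most $(m+1)^{|\mathcal X|}$ such distributions.

(iii) Put $z=[v]$ and $F=F_z\le\psi$. A centered normal density with variance in $[1-2/B,1]$ is at most $(1-2/B)^{-1/2}$ times the standard one. By (12) and the heat equation in each coordinate,

$$\mathbb E\|\nabla F(z+\xi)\|^2\le2\|z\|^2,\qquad\mathbb EF(z+\xi)\ge D(z)-2\|z\|^2/B.$$

We use the transport argument for lower tails of convex functions (see Bobkov and Götze, 1999). By Talagrand (1996), a law $P'$ can be coupled with $N(0,\Gamma)$, $\Gamma\le I$, with mean squared distance at most $2\,\mathrm{KL}(P'\|N(0,\Gamma))$. Suppose the asserted inequality fails on an event of probability above $e^{-(\log n)^2/2}$. Couple $\xi$ with $\xi'$, distributed as $\xi$ given this event, so that $\mathbb E\|\xi-\xi'\|^2\le\log^2n$. Convexity gives

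$$\mathbb EF(\mu+\xi')\ge\mathbb EF(z+\xi)-\sqrt2\|z\|(\|\mu-z\|+\log n).$$

With (i) and the rounding bound, this is a contradiction for a large numerical $C$. ∎

**Lemma 3.** *Assume (A1), (A2) and (C), and let $\delta n\le|I|\le n$. W.h.p., the MR-GL computed from $I$ satisfies $\|b^0-\theta\|_*\preceq K$.*

**Proof of Lemma 3.** This is the usual group Lasso argument. Regard the blocks above $k^*$ as groups too, and put $K'=1+\sum_gt_g\min(t_g,\|\theta_g\|)\preceq K$. Let $b$ retain the groups of $\theta$ with $\|\theta_g\|>t_g$. Since $t_g^2\ge|g|/2$ and $K'=o(d)$, these groups have levels at most $k^*$.

We have $\|b-\theta\|^2+\|b-\theta\|_*\le CK'$, so Lemma 1 gives $\|b-\theta\|_I^2\le CK'$. It also gives $\|x_g\|_I\asymp\|x_g\|$ for all fitted groups.

Let $\xi^I=(\bar\sigma|I|)^{-1}\sum_{i\in I}u(X_i)\varepsilon_i$. By Gaussian concentration, w.h.p. $\langle\xi^I,x\rangle\le\sum_gt_g\|x_g\|_I$ for all $x$ on the fitted levels. For $x=b^0-b$, comparison of objective values gives

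$$\|x\|_I^2+\|x\|_*\le C(K'+\sqrt{K'}\|x\|).$$

Thus $\|x\|_*^2/d=o(K'+\|x\|^2)$. Lemma 1 and (A2) yield $\|x\|^2\le CK'$, and then $\|x\|_*\le CK'$. ∎

**Lemma 4.** *Under the conditions of Lemma 3, let $\mathcal P$ and $\mathcal C$ be independent of the noise in $I$, given the design. Suppose $\lambda\ge\log^2n$ and $\lambda^2\ge\log^2n\cdot\log(1+|\mathcal C|)$. W.h.p., $\hat b=\mathrm{Fit}(I,\mathcal P,\mathcal C,\lambda)$ satisfies, for every feasible $b$,*
$$\|\hat b-\theta\|_\Sigma^2+\frac{\|\hat b-\theta\|_*^2}{3d}\le(1+C\delta)\|b-\theta\|_\Sigma^2+C\frac{\|b-\theta\|_*^2+\|b^0-\theta\|_*^2}d+\frac{CV(b)}\delta+1,$$
*where $V(b)=\lambda^2\#\{A\in\mathcal P:b_A\ne0\}+L\log^2n\cdot\#\{j\notin\mathcal C:b_j\ne0\}$.*

**Proof of Lemma 4.** Let $z_j$ collect the variables $\langle\xi^I,1_A\rangle/|A|^{1/2}$ over the cells of component $j$. Given the design, this is a Gaussian vector of dimension at most $n$. By Lemma 1, its covariance is at most $2(\log n)I$.

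A union bound gives $\|z_j\|_\infty\le\lambda$ for all $j\in\mathcal C$, w.h.p. The norm of $z_j$ after soft thresholding at $\lambda$ is 1-Lipschitz in $z_j$ and has mean at most one. W.h.p., it is therefore at most $\sqrt L\log n$ for every $j$. Hence $\langle\xi^I,x\rangle\le\mathrm{pen}(x)$ for all feasible $x$.

Terms on which $b$ vanishes cancel in $\mathrm{pen}(\hat b-b)+\mathrm{pen}(b)-\mathrm{pen}(\hat b)$. Comparing objective values and using Cauchy–Schwarz, we get

$$\|\hat b-\theta\|_I^2+\|\hat b-b^0\|_*^2/d\le\|b-\theta\|_I^2+\|b-b^0\|_*^2/d+6\sqrt{V(b)}\,\|\hat b-b\|.$$

The last term is at most $\delta\|\hat b-b\|^2+9V(b)/\delta$. Now apply Lemma 1, (A2), and $\|\hat b-b^0\|_*^2\ge\frac12\|\hat b-\theta\|_*^2-\|b^0-\theta\|_*^2$. ∎

**Proof of Theorem 1.** We work on the intersection of the high-probability events below.

*Relevant blocks.* Let

$$S=\{j:\|\theta_j\|^2>L/\kappa\},\qquad\mathcal A_0=\{(j,k):\|\theta_{jk}\|>\lambda_kH/(KB)\}.$$

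The definitions give

$$|S|L\le\sqrt\kappa H_0(\theta),\quad\|\theta_{S^c}\|^2\le H/\sqrt\kappa,\quad\|\theta_{\mathcal A_0^c}\|^2\le H/B,\quad\|\theta_{\mathcal A_0^c}\|_*\le K.\tag{13}$$

The blocks of $\mathcal A_0$ contain at most $K^2B/H\le dB/M$ coordinates, so their levels are at most $k^*$. By this and (7), we may assume $k_1\le k_0\le k^*$ in part (ii).

Let $\mathcal A$ contain all low blocks of components in $S$, and their high blocks that belong to $\mathcal A_0$. In part (ii), keep only levels $k\le k_0$. Then $\|\theta_{\mathcal A^c}\|^2$ is negligible, and $\mathcal A\cup\mathcal A_0$ has at most $2dB/M$ coordinates. By Cauchy–Schwarz, every $b$ supported on $\mathcal A$ satisfies

$$\|b-\theta\|_*^2/d\le4(B/M)\|b-\theta\|^2+2H/M.\tag{14}$$

Lemma 3 and (7) show that $\|b^0-\theta\|_*^2/d$ is negligible.

*The pilot and the corrected coefficients.* Put $h=\theta-\tilde\theta$. Apply Lemma 4 to the vector retaining those $\theta_{jk\ell}$ with $(j,k)\in\mathcal A$, $|\theta_{jk\ell}|>1$ and $\|\theta_j\|^2>L$. This gives

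$$\|h\|_d^2\preceq H.\tag{15}$$

Hence $\sum_j\|\tilde\theta_j\|\le2n^2$. When Step 4 is used, it follows that $\|\tilde\theta_{\mathcal C_0^c}\|\le1$ and $|\mathcal C|\le e^{2\kappa^2}$. So Lemma 4 applies in Step 5.

Write $Z=\mu+\xi$, where $\mu=\Sigma h+e$, $e=(\hat\Sigma_{I_2}-\Sigma)h$ and $\xi=\xi^{I_2}$. The vector $h$ is independent of $I_2$. Bernstein's inequality bounds all coordinates of all $O_{jk}e_{jk}$, $k\le k^*$, by $C(\|h\|\sqrt{L/n}+\|h\|_*L/n)$. Therefore

$$\|e_{jk}\|^2\preceq2^kHL/n,\qquad\|e_{\mathcal A}\|^2\preceq H/M^3.\tag{16}$$

On the high blocks of $\mathcal A$, write $Y=\theta+\xi+r$, where $r=e+(\Sigma-I)h$. By (A3), (15) and (16),

$$\|r\|^2=O(HM^{-c}).\tag{17}$$

Now condition on the design and on the responses in $I_1$. Then $\mu$ and $\mathcal G$ are fixed, and $\xi\sim N(0,\hat\Sigma_{I_2}/(1+1/B))$. By Lemma 1, each block of $\xi$ satisfies the covariance condition of Lemma 2(iii). W.h.p., $\|\xi_{\mathcal A}\|_\infty\le\log n$.

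*A comparison vector.* We construct a feasible $b$ for Step 5. Set $b=\theta$ on the low blocks of $\mathcal A$ and $b=0$ outside $\mathcal A$.

Consider a high block $v=\theta_{jk}$ in $\mathcal A$, and let $v'$ be the subvector of entries with $|v_\ell|\le2B$. Let $g$ and $g_2$ be the first and second posterior moments under $G_{v'}$, or zero if $v'$ is empty. Then

$$|g|\le2B,\qquad0\le g'\le g_2\le4B^2,\qquad|g_2'|\le4Bg_2.$$

Set $b_\ell=v_\ell$ if $|Y_\ell|>B$, and $b_\ell=g(B^{-3}\lfloor B^3Y_\ell\rfloor)$ otherwise.

If $|v_\ell|>2B$ and $|Y_\ell|\le B$, then $|r_\ell|\ge|v_\ell|/3$, so $|b_\ell-v_\ell|\le6|r_\ell|$. For entries of $v'$, the derivative bounds give

$$|b_\ell-v_\ell|\le|g(v_\ell+\xi_\ell)-v_\ell|+4B^{-2}\sqrt{g_2(v_\ell+\xi_\ell)}+4B^2|r_\ell|.$$

The sum of the Euclidean norms of the first two terms is $5B^2$-Lipschitz in $\xi$. By the density comparison used in Lemma 2, its mean is at most $(1+C/B)R(v')^{1/2}+6B^{-2}\|v'\|$. Also $R(v')\le R(v)$ and $\|v'\|\le2BH_1(v)^{1/2}$. Gaussian concentration therefore gives, simultaneously for all these blocks,

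$$\|(b-\theta)_{jk}\|\le(1+C/B)R(v)^{1/2}+12H_1(v)^{1/2}/B+B^3+5B^2\|r_{jk}\|.\tag{18}$$

By (13) and (17), the squares of the last three terms have a negligible sum. The number of nonzero cells of $b$ is at most

$$|S|(M+3B^4\log_2n)+\#\{|\theta_{jk\ell}|>B/2\}+\|r\|^2=O(HB^{-c}).\tag{19}$$

This remains negligible after multiplication by $\lambda^2=\kappa^4$. The other part of $CV(b)/\delta$ is at most $C|S|L\log^3n\le\kappa H_0(\theta)$. Lemma 4, (11), (14) and (18) prove (9).

*Size of the screened set.* We turn to part (ii). For $|T|\le\kappa$, Lemma 1 and (11) show that the covariance of $\xi_T$ is at most $\Gamma_T=\mathrm{diag}(\hat\Sigma_T^\circ,I)$. The eigenvalues of $\Gamma_T$ are bounded away from zero and infinity.

Regard $W=W_{k_0}(T)$ as a convex function of $Z_T$, and restrict all vectors to the levels $k\le k_0$. Let $a=1+1/B$ and $\zeta\sim N(0,\Gamma_T)$. Jensen's inequality, followed by a Gaussian change of measure and Hölder's inequality, gives

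$$\mathbb Ee^{W(\mu_T+\xi_T)/a^2}\le\mathbb Ee^{W(\mu_T+\zeta)/a^2}\le\big(\mathbb Ee^{W(\zeta)/a}\big)^{1/a}e^{CB\|\mu_T\|^2}\le e^{M^{3/2}+CB\|\mu_T\|^2}.$$

The last step uses Lemma 2(ii) and the factor $(1+B)^{\kappa M/2}$ from the quadratic term of (5). A union bound over at most $pn^{7\kappa}$ sets gives, w.h.p.,

$$W_{k_0}(T)\le a^2(L+CB\|\mu_T\|^2)\quad\text{for all }T\text{ in (5)}.$$

If $\|(\Sigma h)_j\|\le1$ for all $j\in T$, then (16) gives $\|\mu_T\|^2\preceq\kappa L/M$, and so $W_{k_0}(T)\le(1+\delta)L$. By (15), at most $n$ indices have $\|(\Sigma h)_j\|>1$. Hence $|\mathcal U_{k_0}|\le\kappa n^{7\kappa+1}\le e^{\kappa^2}$, and $\mathcal U_{k_0}\subset\mathcal C_0$.

*Separating the unselected components.* Choose $1\le i\le\kappa$ with $\|h_{\mathcal C_i\setminus\mathcal C_{i-1}}\|^2\le\|h\|^2/\kappa$, and put $J=S\setminus\mathcal C_i$. Then $\|\theta_J\|^2\preceq H$, and no edge joins $J$ to $\mathcal C_{i-1}$. Moreover,

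$$h=\theta_J^\circ+h^\circ_{\mathcal C_{i-1}}+h^++h',\qquad\|h'\|^2\text{ negligible}.\tag{20}$$

Indeed, $h'$ involves only the chosen layer, $\theta_{S^c}$ and $\tilde\theta_{\mathcal C_0^c}$.

From now on, $T$ ranges over the maximal connected subsets of $J$, which we call clusters. Low-level vectors $x,x'$ supported on $J$ satisfy $\|x\|_d^2\le2\|x\|^2$. Assigning the clusters independently and uniformly to two sides and averaging in (8) gives

$$\Big|\sum_{T\ne T'}x_T^\top\Sigma x'_{T'}\Big|\le8\gamma(\mathcal G)\|x\|\|x'\|.\tag{21}$$

Let $q_T=Z_T^\circ-\hat\Sigma_T^\circ\theta_T^\circ$. Test $(q_T)$ against a unit vector. Equations (20), (21), (8), (A3) and Lemma 1 give

$$\Big(\sum_T\|q_T\|^2\Big)^{1/2}\le C\big(\gamma(\mathcal G)+\omega+M^{-1}\big)(\|h\|_d+\|\theta_J\|)+C\|h'\|+\|e_S^\circ\|+\|\xi_S^\circ\|.$$

Since $\|\xi_S^\circ\|^2\le|S|M\log^2n$, the sum $\sum_T\|q_T\|^2$ is negligible.

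Apply Lemma 2(iii) simultaneously to the high blocks of the deterministic set $\mathcal A$. On these blocks $\mu-\theta=r-\tilde\theta$. On other blocks use $D(v)\le\|v\|^2/2$. By Cauchy–Schwarz, there are $a_j\ge0$ such that

$$D_j\le\sum_{k_1<k\le k_0}\psi(Z_{jk})+a_j\quad(j\in J),\qquad\sum_{j\in J}a_j\text{ negligible}.\tag{22}$$

*Energy of the unselected components.* Put $Q_T=\frac12\|\theta_T^\circ\|_\Sigma^2+\sum_{j\in T}D_j$. Call a cluster *regular* if $|T|\le\kappa$ and $Q_T\le(1+2\delta)L$. We claim that the sum of $Q_T$ over the other clusters is negligible.

If $|T|\le\kappa$, then $W_{k_0}(T)\le(1+\delta)L$, because $T$ avoids $\mathcal C_0$. Expanding the quadratic term in (5) and using (22) gives

$$Q_T\le(1+\delta)L+a_T,\qquad a_T=\|\theta_T^\circ\|\|q_T\|+C\|\theta_T^\circ\|^2/M+\sum_{j\in T}a_j.$$

The sum of the $a_T$ is negligible. If such a cluster is not regular, then $Q_T\le3a_T/\delta$.

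If $|T|>\kappa$, cut a depth-first walk of a spanning tree into segments. This covers $T$ by at most $3|T|/\kappa$ connected sets of size at most $\kappa$, each with score at most $2L$. Thus

$$\|Z_T^\circ\|^2+\sum_{j\in T}\sum_{k_1<k\le k_0}\psi(Z_{jk})\le C|T|L/\kappa.$$

Also $\|\theta_T^\circ\|\le C(\|Z_T^\circ\|+\|q_T\|)$. The claim follows from (22) and $|S|L/\kappa\le H/\sqrt\kappa$.

In a regular cluster, all components are hidden and $z=\|\theta_T^\circ\|_\Sigma\le\min_{j\in T}\tau_j$. The triangle inequality gives $z\le\sum_{j\in T}\|\theta_j^\circ\|$. Therefore

$$z^2\le\sum_{j\in T}z\min(z,\|\theta_j^\circ\|)\le\sum_{j\in T}\tau_j\min(\tau_j,\|\theta_j^\circ\|).\tag{23}$$

Let $J'$ contain the members of $J$ that are not hidden. They lie in clusters that are not regular, so $|J'|L$ is negligible.

Modify the comparison vector by setting $b_j=0$ for $j\in J\setminus J'$. Its only nonzero components outside $\mathcal C$ belong to $J'$, so $V(b)$ is negligible by (19). On $\mathcal A$, its low-level error is $-\theta^\circ_{J\setminus J'}$, which is controlled by the claim, (21) and (23). Its squared high-level error is at most $\|\theta_j^+\|^2$ for $j\in J\setminus J'$, and is controlled by (18) otherwise. By (11),

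$$\|b-\theta\|_\Sigma^2\le(1+C\delta)\sum_j\rho_j+CH\kappa^{-c}.$$

Lemma 4 and (14) prove (10).

In both parts the bound is $O(n^4)$, so the final replacement in Step 5 does not occur on the event considered. On its complement the loss is $O(n^6)$. This gives the bounds in expectation. ∎

**Proof of Theorem 2.** Use $S$ and $\mathcal A$ from part (i) of the preceding proof. Blocks outside $\mathcal A$ contribute negligibly to either benchmark.

Put $t=1-\sqrt\delta$. We give independent priors to vectors $\vartheta_j$, $j\in S$, supported on the high blocks of $\mathcal A$, and use $t\vartheta_j$ as component coefficients. In part (i), this component is placed at covariate $j$. In part (ii), each $j$ receives its own set of $p'=\lfloor p/|S|\rfloor$ covariates. A hidden component is placed uniformly in its set, and any other at a fixed member.

Project an estimator in $L_2$ onto the span of the high levels. By (A3), it then suffices to bound the Euclidean Bayes risk. This risk adds over $j$, and revealing the other components can only decrease it.

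By Lemma 1, w.h.p. the design makes the information matrix $\mathcal J$ for $\vartheta_j$ at most $I$, at every location. At a given location, the experiment is then a randomization of $z\sim N(\vartheta_j,I)$. Indeed, $\mathcal Jz+N(0,\mathcal J-\mathcal J^2)$ has the law of its sufficient statistic.

*Components with benchmark $R_j$.* For a block $v$, let $v'$ be obtained by setting its $\lceil B\rceil$ largest entries in absolute value to zero. Draw the entries of the block independently from $tG_{v'}+(1-t)\delta_0$. By concavity of the Bayes risk, this block contributes at least $t^3R(v')$.

Project the optimal rule $g(y)$ for $v'$ onto $[y-\log n,y+\log n]$. When $|\zeta_\ell|\le\log n$, this does not increase the error and bounds it by $2\log n$. Otherwise the error is at most $2|\zeta_\ell|$. Hence $R(v)\le R(v')+B^2$, and these corrections have a negligible sum.

For $x>0$, let $m_x=\#\{\ell:|v_\ell|\ge x\}$. If $m_x\le\lceil B\rceil$, no sampled entry has absolute value at least $x$. Otherwise the number of such entries is binomial with mean at most $tm_x$, and exceeds $m_x$ with probability at most $e^{-\delta B/3}$. Thus, w.h.p., every sampled block is dominated in absolute value by a permutation of the original block.

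*Hidden components in part (ii).* Let $v$ be $[t\theta_j]$ restricted to $\mathcal A$. Lemma 2(i) and $\|\theta_j\|^2\le\sqrt BL$ give $\sum_kD(v_k)\le(1-\sqrt\delta/2)L$. Obtain $\vartheta_j$ by permuting each block of $v$ uniformly and independently.

Let $\Lambda$ be the likelihood ratio of $\vartheta_j+\zeta$ against $\zeta$. By the method of types, the uniform law on permutations of $v_k$ is at most $(2^k+1)^{|\mathcal X|}G_{v_k}^{\otimes2^k}$. Hence $\log\Lambda\le\sum_kF_{v_k}+M$. Put $a=(1-\sqrt\delta/3)L$. Lemma 2(i) and Chebyshev's inequality show that $\Lambda>e^a$ has probability $o(1)$ under the alternative.

Let $P_u$ be the conditional law of the data when the location is $u$, and $P_0$ the law when this component is absent. By randomization, every test $\phi$ satisfies $\mathbb E_u\phi\le o(1)+e^a\mathbb E_0\phi$. Apply this to the posterior probabilities $\phi_u$ of the locations, which sum to one:

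$$\mathbb E\sum_u\phi_u^2=\frac1{p'}\sum_u\mathbb E_u\phi_u\le o(1)+e^a/p'=o(1).$$

The squared norm of the posterior mean is at most $t^2\|v\|^2\sum_u\phi_u^2$. The Bayes risk is therefore $(1-o(1))t^2\|v\|^2$. By the rounding bound, these terms sum to the required hidden energy, up to a factor $1-o(1)$ and a negligible term.

The combined prior lies in $\mathcal O(\theta)$ w.h.p., and always in the ball of radius $n^{5/2}$. After projecting estimators onto this ball, the exceptional event changes the risk by $o(1)$. Summing over components completes the proof. ∎

**Proof of Theorem 3.** If $\bar\sigma v\in\mathbb B$, then

$$\|v_k\|\le C\sqrt n\,2^{-k\alpha'},\qquad\|v_k\|_1\le C\sqrt n\,2^{k(1/2-\alpha)}.$$

Summing geometric series gives

$$H_1(v)\le CN,\quad\sum_k(1+k)H_1(v_k)\le CN\log n,\quad K(v)\le C(N'+L\log n).$$

The number of entries above $B/2$ in absolute value is at most $\sum_k\min(2^k,2\|v_k\|_1/B)\le CNB^{-2/(2\alpha+1)}$. After decreasing $c_0$, (C) holds uniformly on $\mathcal F$ with $H=Cs(N+L)$ and $K=Cs(N'+L)\log n$.

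The class contains $\mathcal O(\theta)$ whenever it contains $\theta$. A block of size of order $N$, with equally many entries $c$ and $-c$, shows that $R^*\ge cN$. If $\log p\le N/\kappa^2$, then $\kappa H_0(\theta)=o(sN)$. Parts (i) of Theorems 1 and 2 prove the first case.

Now suppose $\log p>N/\kappa^2$, so that $L\sim\log p$. Choose $2^{k_0}\asymp\{nB/(N+L)\}^{1/(2\alpha')}$ large enough that $\|\Pi_{k_0}\theta\|^2\le H/B$. Since $\alpha'>1/2$,

$$2^{k_0}H\le CsB(N+L)^{1-1/(2\alpha')}(N')^{1+1/(2\alpha')}\le CsB(N'+L)^2\le n/M.$$

Hence Theorem 1(ii) applies.

For a hidden component, put $v=\theta_j^+$. Replace its level $k_1+1$ by a single nonzero entry whose square is $\tau_j^2+2D(v_{k_1+1})$, and call the result $v'$. By Lemma 2(i),

$$\sum_kD(v'_k)\le(1+2\delta)L,\qquad\|v'\|^2\ge\|v\|^2+\tau_j^2-M^2.$$

The Besov norm of $\bar\sigma v'$ is at most $Q+C\bar\sigma M^{\alpha+1/2}\sqrt L=Q+o(1)$. By convexity of $D$, a multiple $(1-o(1))v'$ is feasible for $E^*$. Thus $\rho_j\le(1+o(1))E^*+M^2$. Taking $v=0$ also gives $E^*\ge(2-o(1))L$, so $H\le Cs\max(R^*,E^*)$. The upper bound follows from (10).

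For the lower bound, use $s$ copies of a near maximizer of $R^*$ or $E^*$ in Theorem 2. In the latter case, Lemma 2(i) gives $\|v\|^2\le2\log p+CN\log n\le\sqrt BL$, as required. ∎

**Proof of Corollary 1.** Let $N_0=n^{(1-q)/(2\alpha-1+2a)}$ and $R_0=n^{q/2}N_0^a=n^{1/2}N_0^{1/2-\alpha}$. On the class,

$$\sum_{j,k}\min(2^k,2^{k/2}\|\theta_{jk}\|)\le C\sum_k\min\big(n^{q/2}2^{ka},\,n^{1/2}2^{k(1/2-\alpha)}\big)\le CR_0.$$

This bounds $H_1(\theta)$. Applied to $2\theta/B$, the same calculation bounds the count in (6) by $CR_0B^{-c}$. Also $H_0(\theta)\le CL^{1-q/2}n^{q/2}\le R_0n^{-c}$. Thus (C) holds with $H=K=CR_0$, after decreasing $c_0$, and $\kappa H_0(\theta)=o(H)$.

Since $\alpha_0\le\alpha$, we have $1\le R_0/N_0\le p$. Take $\lfloor R_0/N_0\rfloor$ components, each with one block of size of order $N_0$ and equally many entries $\pm c$. For small $c$ this vector belongs to the class, so $\sup\sum_jR_j\ge cH$. Apply parts (i) of Theorems 1 and 2. ∎

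**Proof of Proposition 1.** Let $a$ and $a'$ be the losses of $\check f$ and $\hat f$. Given the training data, the difference of their validation errors has mean $a-a'$ and variance at most $C\delta^2\Delta_n(a+a')$. With probability $1-O(\delta)$, it is within $\sqrt\delta(\Delta_n+a+a')$ of its mean. Considering the two possible choices gives the first assertion.

By Lemmas 3 and 4, $\Delta_n/\bar\sigma^2\preceq1+(d/n)U+K^2/n$, where $U$ is the right-hand side of (9) or (10). This gives the second assertion. ∎

**Proof of Lemma 1.** We use Theorem 1.1 of Brugiapaglia et al. (2021). It provides absolute constants $c,C$ with the following property. Let $z_1,\dots,z_m\in\mathbb R^{m'}$ be iid with $\|z_i\|_\infty\le L_0$, let $\mathcal T\subset\{x:\|x\|_1\le\sqrt d\}$, and let $0<\eta<c$. If $m\ge CL_0^2\eta^{-2}d\log(em')\log^2(dL_0^2/\eta)$, then

$$\sup_{x\in\mathcal T}\Big|\frac1m\sum_i\langle x,z_i\rangle^2-\mathbb E\langle x,z_1\rangle^2\Big|\le C\eta\Big(1+\sup_{x\in\mathcal T}\mathbb E\langle x,z_1\rangle^2\Big)$$

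with probability at least $1-2\exp\{-\eta^2m/(dL_0^2)\}$.

Apply this to the rotated basis in (A1), up to level $k_2$, with $\eta=1/M$ and $\mathcal T=\{\|x\|_d\le1\}$. Here $\log m'\le CL$, so the sample size condition holds. Polarization gives the first inequality.

For the second, (6) gives $\|\Pi_{k_2}\theta\|_*\le n^{-10}$. Both bilinear forms are bounded by $L_0^2\|x\|_*\|x'\|_*$, so this tail is absorbed in the stated remainder. ∎

**Proof of Proposition 2.** By (A2), $\sum_{j'}w_{jj'}^2\le M\nu_+^2$. The graph in (i) therefore has degree at most $n^3$. For the vectors in (8), $|x^\top\Sigma x'|\le\|x\|_*\|x'\|_*/n$, so $\gamma\le d/n$.

By Lemma 1, the empirical and population versions of $\gamma$ differ by at most $C/M$, uniformly over graphs. This proves (ii).

Hoeffding's inequality gives $\max_{j,j'}|\hat w_{jj'}-w_{jj'}|\le\eta:=M^2\sqrt{L/n}$ w.h.p. Edges in (iii) then have $w_{jj'}>\eta$, which bounds the degree. Other pairs have $w_{jj'}\le3\eta$. The Schur test and (7) give $\gamma\le C_0(3\eta)^{1-q}\le1/M$. ∎

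**Proof of Proposition 3.** The cosine basis is bounded. Wavelets satisfy $\|u_{jk}(x)\|_1\le C2^{k/2}$, so a normalized Hadamard matrix gives (A1).

Let $\Gamma$ be the correlation matrix and $\Gamma^{(r)}$ its entrywise $r$th power. In the normalized Hermite basis $(h_r)_{r\ge1}$, the operator $\Sigma$ is $\bigoplus_r\Gamma^{(r)}$. The Schur product theorem gives (A2), as in Guo and Zhang (2022). Off-diagonal entries of $\Gamma$ are at most $1-\nu_-$ in absolute value, and $\sum_{j'}\Gamma_{jj'}^2\le\nu_+$. Hence $\|\Gamma^{(r)}-I\|\le C(1-\nu_-/2)^r$.

Let $e_r$ be the norm of the part of $h_r\circ\Phi^{-1}$ above level $k$, where $\Phi$ is the standard normal distribution function. Clipping $h_r$ at $\pm A$ causes an $L_2$ error of at most $3^r/A$, by hypercontractivity. The clipped function has variation $O(rA)$, so its part above level $k$ has norm $O(rA2^{-k/2})$. Taking $A=2^{k/4}$ gives $e_r\le\min(1,C3^r2^{-k/4})$. Choose $c\in(0,1)$ with $3^c(1-\nu_-/2)<1$. Then

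$$\|\Pi_k(\Sigma-I)\|\le\sum_r\|\Gamma^{(r)}-I\|e_r\le C2^{-ck/4},$$

which is (A3). ∎
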